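# Quasi-Polynomially Many Points of ℓ₁ⁿ Can Need Ω(n) Dimensions of ℓ₁ at Constant Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Charikar and Sahai found $O(n)$ points in $\ell_1^n$ on which every *linear* map into $\ell_1^d$ has distortion at least $\sqrt{n/d}$. We show that linearity can be dropped if more points are allowed. For $0<\delta\le 1/2$ we construct a set of $\exp\big(O(\delta^{-2}\log^2 n\,\log\frac{\log n}{\delta})\big)$ points in $\ell_1^n$ such that the distortion $D$ of *any* embedding into $\ell_1^d$ satisfies $1/D\le\sqrt{d/n}+\delta$. Thus, for fixed $D$ and $\epsilon$, a set of $n^{O(\log n\log\log n)}$ points can force $d\ge(1-\epsilon)n/D^2$.

We also remove the logarithmic gap in the Charikar–Sahai tradeoff and find its constant. Suppose that $n/d\to\infty$ and $\log N=o(d)$. Then the optimal worst-case distortion for embedding $N$ points of $\ell_1^n$ into $\ell_1^d$ is $(1+o(1))\sqrt{\pi n/(2d)}$, for linear maps when $N\ge 2n$, and for arbitrary maps when $(n/d)\log^3 n=o(\log N)$.

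## 1. Introduction

Given $N$ points in $\ell_1^n$, we would like to represent them with $d<n$ coordinates while keeping their distances. We say that a map $f$ from $X\subseteq\ell_1^n$ to a normed space is an embedding with distortion $D$ if, for all $x,y\in X$,

$$\frac{\|x-y\|_1}{D}\le\|f(x)-f(y)\|\le\|x-y\|_1 .$$

In Euclidean space, the Johnson–Lindenstrauss lemma [11] gives constant distortion in $O(\log N)$ dimensions. So a subset of $\ell_2^n$ that needs $\Omega(n)$ dimensions must have exponentially many points. We ask how small such a set can be in $\ell_1^n$.

**Known results on dimension reduction in ℓ₁:** For linear maps, Charikar and Sahai [7] showed that $O(n)$ points suffice: their set has distortion at least $\sqrt{n/d}$ in $\ell_1^d$. They also embedded any $N$ points linearly in $O(d\log N)$ dimensions with distortion $O(\sqrt{n/d})$. Lee, Mendel and Naor [15] extended the lower bound, up to a constant, to linear maps into any $d$-dimensional normed space. Krahmer and Ward [13] gave sparse random matrices that meet it up to a logarithmic factor.

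For nonlinear maps, Brinkman and Charikar [4] constructed $N$ points that need $N^{\Omega(1/D^2)}$ dimensions. Other proofs are due to Lee and Naor [16] and Regev [18]. For distortion $1+\epsilon$, Andoni, Charikar, Neiman and Nguyen [1] obtained $N^{1-O(1/\log(1/\epsilon))}$, while $O(N/\epsilon^2)$ dimensions always suffice [17, 19].

These examples lie in a dimension $n$ that is polynomially related to $N$. For large $D$ they give $d\ge n^{\Omega(1/D^2)}$, far below the bound $n/D^2$ for linear maps. To our knowledge, a nonlinear bound of $\Omega(n)$ for an arbitrary fixed distortion was known only for sets of exponential size, where it follows by comparing volumes.

**Our results:** We prove the Charikar–Sahai bound for arbitrary maps. For each $0<\delta\le1/2$ we give a set $X\subseteq\ell_1^n$ with

$$\log|X|=O\Big(\delta^{-2}\log^2 n\,\log\frac{\log n}{\delta}\Big)$$

for which every embedding into a $d$-dimensional subspace of $L_1$ has $1/D\le\sqrt{d/n}+\delta$ (Theorem 1). For fixed $D$, quasi-polynomially many points therefore need $\Omega(n)$ dimensions. For fixed $D$ and $\epsilon$, there are also subsets of $\{0,1\}^n$ of quasi-polynomial size that need $n^{1-\epsilon}$ dimensions.

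When the target is $\ell_1^d$ and $n/d$ is large, we improve the lower bound by a factor tending to $\sqrt{\pi/2}$. We match this with a linear embedding, provided that $\log(nN)$ is at most a small multiple of $d$ (Theorem 2). The two bounds determine the optimal distortion up to a factor $1+o(1)$ in the ranges given in the abstract (Theorem 3). For example, for $\exp(n^{0.2})$ points of $\ell_1^n$ and $d=n^{0.9}$, it is $(\sqrt{\pi/2}+o(1))\,n^{0.05}$, whether or not the map must be linear.

Our nonlinear bounds are in terms of the ambient dimension $n$, and they use more points than [7]. As a function of the number of points alone, they do not improve on [4]. For large distortion, many points are unavoidable. Chang, Naor and Ren [5] embed any $N$ points of $\ell_1$ in Euclidean space, and hence in $\ell_1^{O(\log N)}$, with distortion $O(\sqrt{\log N})$. So for $d\ge\sqrt n$, a set that needs distortion $\Omega(\sqrt{n/d})$ has $\log N=\Omega(n/d)$. Ours has $\log N=O((n/d)\log^3 n)$.

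The proof extracts a linear map from a Lipschitz map by averaging its increments. This idea is classical; see Johnson, Lindenstrauss and Schechtman [12] and Bourgain [3]. We rule out cancellation in the average by looking at long segments, as in [3] and in Giladi, Naor and Schechtman [10]. Averaging over all $n$ directions at once takes exponentially many points. Our contribution is to arrange the coordinates in a tree and to average only over the few directions attached to one root-leaf path. We then show that the averages for different paths fit together into one linear map.

**Organization:** Section 2 proves the linear lower bound in the form we need. Section 3 transfers it to arbitrary embeddings. Section 4 gives the matching upper bound. Logarithms are natural unless a base is shown, and $n\ge3$.

## 2. Lower Bound for Linear Embeddings from Few Sign Vectors

Like Charikar and Sahai [7], we test a linear map on the unit vectors $e_1,\dots,e_n$ and on a family of sign vectors. They use a pairwise independent family, of size $\Theta(n)$. The size of our point set will be exponential in the size of the family, so we need a much smaller one. Let $\sigma$ denote a uniformly random vector in $\{\pm1\}^n$.

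**Lemma 1** *Let $\eta>0$ and $J=\lceil 8\log(2n)/\eta^2\rceil$. There are $r_1,\dots,r_J\in\{\pm1\}^n$ such that, for every $\gamma\in\mathbb R^n$,*

$$\frac1J\sum_j|\langle\gamma,r_j\rangle|\le \mathbf E|\langle\gamma,\sigma\rangle|+\eta\|\gamma\|_1 .$$

**Proof:** Choose the $r_j$ independently and uniformly, and let $\tau_1,\dots,\tau_J$ be further independent signs. The contraction principle [14, Section 4.2] states that $\mathbf E\sup_{\theta\in\Theta}\sum_j\tau_j|\theta_j|\le\mathbf E\sup_{\theta\in\Theta}\sum_j\tau_j\theta_j$ for bounded $\Theta\subseteq\mathbb R^J$. By symmetrization followed by contraction,

$$\begin{aligned}
\mathbf E\sup_{\|\gamma\|_1\le1}\Big(\frac1J\sum_j|\langle\gamma,r_j\rangle|-\mathbf E|\langle\gamma,\sigma\rangle|\Big)
&\le 2\,\mathbf E\sup_{\|\gamma\|_1\le1}\frac1J\sum_j\tau_j|\langle\gamma,r_j\rangle|\\
&\le2\,\mathbf E\Big\|\frac1J\sum_j\tau_jr_j\Big\|_\infty .
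\end{aligned}$$

Each coordinate of the last vector is an average of $J$ independent signs. The right side is therefore at most $2\sqrt{2\log(2n)/J}\le\eta$, and some choice of the $r_j$ does at least as well as the expectation. ∎

Let $a(m)$ be the expected absolute value of a sum of $m$ independent signs. It is nondecreasing, and $a(2k-1)=a(2k)=2k\binom{2k}{k}4^{-k}$. Wallis' inequalities $(\pi(k+\frac12))^{-1/2}\le\binom{2k}{k}4^{-k}\le(\pi k)^{-1/2}$ give

$$a(m)\le\sqrt{2m/\pi}\ \ \text{ for even } m,\qquad a(m)\ge\sqrt{2(m-1)/\pi}\ \ \text{ for all } m\ge1. \tag{1}$$

**Lemma 2** *Let $r_1,\dots,r_J$ be as in Lemma 1. Let $T$ be a linear map from $\mathbb R^n$ to a $d$-dimensional subspace of $L_1$, with $\|Te_i\|\le1$ for all $i$. Then*

$$\frac1{nJ}\sum_j\|Tr_j\|\le\sqrt{\frac dn}+\eta .$$

*If the target is $\ell_1^d$, the same holds with $\sqrt{\frac{2d}{\pi n}\big(1+\frac{2d}n\big)}$ in place of $\sqrt{d/n}$.*

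**Proof:** Apply Lemma 1 to $\gamma=(Te_i(\omega))_{i\le n}$ at each point $\omega$ of the measure space, and integrate. This gives

$$\frac1J\sum_j\|Tr_j\|\le\mathbf E\|T\sigma\|+\eta n .$$

As in [15], we bound the expectation using John's theorem. It provides a Euclidean norm $|\cdot|$ on the target with $|y|\le\|y\|\le\sqrt d\,|y|$. Hence $\mathbf E\|T\sigma\|\le\sqrt d\,(\sum_i|Te_i|^2)^{1/2}\le\sqrt{dn}$.

Now let the target be $\ell_1^d$, and let $\gamma$ be a row of $T$, so that $\|\gamma\|_\infty\le1$. Let $m$ be the least even integer with $m\ge\|\gamma\|_1$. Then $\gamma$ is a convex combination of vectors in $\{0,\pm1\}^n$ with at most $m$ nonzero entries. By convexity and (1),

$$\mathbf E|\langle\gamma,\sigma\rangle|\le a(m)\le\sqrt{2(\|\gamma\|_1+2)/\pi}.$$

The $\ell_1$ norms of the $d$ rows sum to at most $n$. By Cauchy–Schwarz, $\mathbf E\|T\sigma\|_1\le\sqrt{2d(n+2d)/\pi}$. ∎

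## 3. Lower Bound for Nonlinear Embeddings

The next lemma produces the linear map to which we will apply Lemma 2.

**Lemma 3** *Let $r_1,\dots,r_J\in\{\pm1\}^n$. Let $b,R\ge2$ and $h\ge1$ be integers with $b^h\ge n$, and put $A=bR^2$. There is a set $X\subseteq\mathbb Z^n$ with*

$$|X|\le n(4A+1)^{J(bh+2)},\qquad \max_{x\in X}\|x\|_\infty\le4JA^2R^h,$$

*that has the following property. If $X$, with the $\ell_1$ metric, embeds with distortion $D$ in a normed space $Y$, then there is a linear map $T:\mathbb R^n\to Y$ such that*

$$\|Te_i\|\le1\ \text{ for all } i,\qquad \frac1{nJ}\sum_j\|Tr_j\|\ge\frac1D-\frac{8Jh}R .$$

The proof occupies Sections 3.1 to 3.3. For each block of coordinates, we define an average derivative of the embedding in the direction of $r_j$ restricted to that block. We show that these derivatives nearly add up when a block is split. The derivatives for single coordinates then serve as the columns of $T$.

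### 3.1. The point set

Fix a rooted tree of depth $h$ whose nodes are nonempty subsets of $[n]$, called *blocks*. The root is $[n]$. Each block of depth less than $h$ is partitioned by its children, of which there are at most $b$. The blocks of depth $h$ are the singletons. Nodes of different depths are regarded as different even if they are equal as sets.

Put $s_c=R^{h-c}$. For a block $W$ of depth $c$ and for $j\in[J]$, let $v_{W,j}$ be the vector that equals $s_cr_j$ on $W$ and is zero elsewhere. Then

$$\|v_{W,j}\|_1=s_c|W|,\qquad v_{V,j}=R\sum_{W\text{ child of }V}v_{W,j}, \tag{2}$$

where the second identity holds for every $V$ that is not a leaf. We also use the long vectors $y_j=A\,v_{\mathrm{root},j}$.

Let $\mathcal N(W)$ consist of the root and all children of proper ancestors of $W$. It contains $W$ and has at most $bh+1$ members. If $W$ is a child of $V$, then $\mathcal N(W)$ is $\mathcal N(V)$ together with the children of $V$.

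The set $X$ consists of all points

$$\sum_jz_j\,y_j+\sum_{U\in\mathcal N(W)}\sum_ju_{U,j}\,v_{U,j}, \tag{3}$$

where $W$ is a leaf and the coefficients are integers in $[-2A,2A]$. Since coefficients may vanish, $X$ also contains these points when $W$ is not a leaf.

There are $n$ leaves and at most $J(bh+2)$ coefficients, which gives the bound on $|X|$. Each coordinate belongs to one block of each depth. Its absolute value is therefore at most $2AJ(As_0+\sum_cs_c)\le4JA^2R^h$.

Now let $f:X\to Y$ be an embedding with distortion $D$. Every point at which we evaluate $f$ will have the form (3), with coefficients between $-1$ and $A+R$, and so will belong to $X$.

Fix $z\in\{0,\dots,R-1\}^J$; we choose it in Section 3.3. Let all the $u_{U,j}$ be independent and uniform in $\{0,\dots,A-1\}$, and let $P_W$ be the random point (3). For $W$ of depth $c$, define

$$G_j(W)=\frac1{s_c}\,\mathbf E\big[f(P_W+v_{W,j})-f(P_W)\big].$$

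The average over $u_{W,j}$ telescopes. Writing $P'=P_W-u_{W,j}v_{W,j}$, we get

$$G_j(W)=\frac1{As_c}\,\mathbf E\big[f(P'+Av_{W,j})-f(P')\big]. \tag{4}$$

### 3.2. Splitting a block

Let $V$ have depth $c<h$, and fix $j$. We claim that

$$\Big\|G_j(V)-\sum_{W\text{ child of }V}G_j(W)\Big\|\le\frac{2(J+1)|V|}R. \tag{5}$$

Put $Q=\sum_W\sum_{j'}u_{W,j'}v_{W,j'}$, where $W$ ranges over the children of $V$. Then $P_W=P_V+Q$ for every child $W$, and $\|Q\|_1\le JAs_{c+1}|V|$. We compare both terms in (5) with

$$\widetilde G=\frac1{s_c}\,\mathbf E\big[f(P_V+Q+v_{V,j})-f(P_V+Q)\big].$$

First, $Q$ is independent of $u_{V,j}$, so the average defining $\widetilde G$ telescopes as in (4). The result is formula (4) for $V$, with $P'+Q$ in place of $P'$. Since $f$ does not increase distances,

$$\|\widetilde G-G_j(V)\|\le\frac{2JAs_{c+1}|V|}{As_c}=\frac{2J|V|}R .$$

Second, by (2), we can walk from $P_V+Q$ to $P_V+Q+v_{V,j}$ by taking, in a fixed order, $R$ steps $v_{W,j}$ for each child $W$. Consider one step $v_{W,j}$. Its starting point is obtained from $P_W$ by shifting at most $b$ coefficients, each by a fixed integer between $0$ and $R$. This changes the distribution of the coefficient vector by at most $bR/A=1/R$ in total variation.

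The increment $f(x+v_{W,j})-f(x)$ always has norm at most $s_{c+1}|W|$. So the expected increment of $f$ on this step is within $2s_{c+1}|W|/R$ of $s_{c+1}G_j(W)$. Summing over all steps and dividing by $s_c=Rs_{c+1}$ gives

$$\Big\|\widetilde G-\sum_WG_j(W)\Big\|\le\frac{2|V|}R .$$

The two estimates prove (5).

### 3.3. The leaves and the root

For a leaf $W=\{i\}$ we have $s_h=1$ and $v_{W,j}=r_j(i)e_i$. Define $T$ by

$$Te_i=r_1(i)\,G_1(\{i\}).$$

Then $\|Te_i\|\le1$. If $r_j(i)=r_1(i)$, then $G_j(W)=G_1(W)$. Otherwise $v_{W,j}=-v_{W,1}$, and

$$-G_j(W)=\mathbf E\big[f(P_W)-f(P_W-v_{W,1})\big].$$

This is the expression for $G_1(W)$ with the coefficient $u_{W,1}$ shifted by $-1$, so it is within $2/A\le2/R$ of $G_1(W)$. In both cases, $\|G_j(\{i\})-r_j(i)Te_i\|\le2/R$.

We add these $n$ inequalities to the inequalities (5) for all internal nodes. The blocks of each depth partition $[n]$, so

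$$\|G_j(\mathrm{root})-Tr_j\|\le\frac{2(J+1)hn+2n}R. \tag{6}$$

This holds for every $z$. It remains to choose $z$ so that the vectors $G_j(\mathrm{root})$ are long.

Fix $j$ and all entries of $z$ except $z_j$. Write $Z=\sum_{k\ne j}z_ky_k$ and $U=\sum_{k\ne j}u_{\mathrm{root},k}\,v_{\mathrm{root},k}$. Then $\|U\|_1\le JAs_0n$, and (4) reads

$$G_j(\mathrm{root})=\frac1{As_0}\,\mathbf E\big[f(Z+U+(z_j+1)y_j)-f(Z+U+z_jy_j)\big].$$

Its average over $z_j\in\{0,\dots,R-1\}$ telescopes to

$$\frac1{RAs_0}\,\mathbf E\big[f(Z+U+Ry_j)-f(Z+U)\big].$$

This is within $2Jn/R$ of the fixed vector $(f(Z+Ry_j)-f(Z))/(RAs_0)$. That vector has norm at least $n/D$, because $\|Ry_j\|_1=RAs_0n$.

By the triangle inequality, the average of $\|G_j(\mathrm{root})\|$ over all $z$ is at least $n/D-2Jn/R$. This holds for every $j$, so there is one $z$ with

$$\frac1J\sum_j\|G_j(\mathrm{root})\|\ge\frac nD-\frac{2Jn}R .$$

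For this $z$, (6) gives

$$\frac1{nJ}\sum_j\|Tr_j\|\ge\frac1D-\frac{2(J+1)(h+1)}R\ge\frac1D-\frac{8Jh}R .$$

This proves Lemma 3. ∎

### 3.4. Choosing the parameters

Given $0<\delta\le1/2$, take the sign vectors of Lemma 1 with $\eta=\delta/2$, so that $J=O(\delta^{-2}\log n)$. Apply Lemma 3 with $b=2$, $h=\lceil\log_2n\rceil$ and $R=\lceil16Jh/\delta\rceil$. Then $8Jh/R\le\delta/2$ and $\log|X|=O(Jh\log R)$. Applying Lemma 2 to the map $T$ yields our main result.

**Theorem 1** *For every $n\ge3$ and $0<\delta\le1/2$ there is a set $X\subseteq\ell_1^n$ with*

$$\log|X|=O\Big(\delta^{-2}\log^2n\,\log\frac{\log n}\delta\Big)$$

*such that the following holds for every $d$. If $X$ embeds with distortion $D$ in a $d$-dimensional subspace of $L_1$, by any map, then*

$$\frac1D\le\sqrt{\frac dn}+\delta .$$

*If the target is $\ell_1^d$, then also $\frac1D\le\sqrt{\frac{2d}{\pi n}\big(1+\frac{2d}n\big)}+\delta$.*

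Taking $\delta=\epsilon/(2D)$, we get:

**Corollary 1** *Fix $D\ge1$ and $0<\epsilon<1$. There is a set of $n^{O(\log n\log\log n)}$ points in $\ell_1^n$ for which every embedding into $\ell_1^d$ with distortion $D$ has $d\ge(1-\epsilon)n/D^2$. The implied constant depends on $D$ and $\epsilon$.*

A tree with larger branching keeps the coordinates small, which lets us move the example into the Hamming cube.

**Corollary 2** *Fix $D\ge1$ and $0<\epsilon<1$. For all large $n$ there is a set of $\exp((\log n)^{O(1/\epsilon)})$ points in $\{0,1\}^n$ for which every embedding into $\ell_1^d$ with distortion $D$ has $d\ge n^{1-\epsilon}$.*

**Proof:** Use Lemmas 1 and 3 in dimension $n_0=\lceil n^{1-\epsilon/2}\rceil$, with

$$\eta=\frac1{4D},\qquad R=\big\lceil32DJ\lceil\log_2n\rceil\big\rceil,\qquad b=\lceil R^{4/\epsilon}\rceil,\qquad h=\lceil\log_bn_0\rceil .$$

The numbers $J,R,b,h,A$ are all at most $(\log n)^{O(1/\epsilon)}$, and hence so is $\log|X|$. Also $R^h\le Rn^{\epsilon/4}$, so the coordinates are integers of absolute value at most $M=n^{\epsilon/4+o(1)}$. Writing each coordinate in unary embeds $X$ isometrically in a Hamming cube of dimension at most $2Mn_0\le n$.

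Since $8Jh/R\le1/(4D)$, Lemmas 2 and 3 give $1/D\le\sqrt{d/n_0}+1/(2D)$. Hence $d\ge n_0/(4D^2)\ge n^{1-\epsilon}$. ∎

## 4. Dimension Reduction without the Logarithmic Loss

The upper bound in [7] cuts the coordinates into groups and spends $O(\log N)$ dimensions on each group. We spend one dimension on each group, a sum with random signs. This can fail for vectors whose mass lies in a few groups, so we first build a small extra matrix for those vectors.

Call a matrix *contractive* if each column has $\ell_1$ norm at most $1$. Such a matrix does not increase $\ell_1$ distances. The *mass* of a vector $v$ on a set $I$ is $\|v_I\|_1=\sum_{i\in I}|v_i|$.

### 4.1. Vectors with mass on few coordinates

We use two known constructions. The first comes from lossless expanders, and is due to Berinde, Gilbert, Indyk, Karloff and Strauss [2]; see also [9, Chapter 13]. For $0<\theta<1$ and $1\le k\le n$, there is a contractive matrix $E$ with $O_\theta(k\log(en/k))$ rows such that

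$$\|v_I\|_1\le2\|Ev\|_1+\theta\|v\|_1\qquad\text{for all }v\in\mathbb R^n\text{ and }|I|\le k. \tag{7}$$

The second is the signed hashing of Charikar, Chen and Farach-Colton [6]. Each coordinate independently receives a random sign and one of $w$ buckets, chosen uniformly. Each bucket outputs the signed sum of its coordinates. Let $H_{w,t}$ be the matrix obtained by stacking $t$ independent copies and dividing by $t$. It is contractive and has $wt$ rows.

**Lemma 4** *For $0<\alpha<1$ there is $c_0>0$ with the following property. Let $w,t,\mu$ be positive integers. Suppose that $v$ has mass at least $\alpha$ on a set $I$ with $|I|\le\mu w$, and that $|v_i|\le1/w$ on $I$. Then $\|H_{w,t}v\|_1\ge c_0/\sqrt\mu$ with probability at least $1-2e^{-c_0wt}$.*

**Proof:** Let $\beta=\|v_I\|_1$, and let $Y$ be the mass from $I$ that lands in a given bucket. Then $\mathbf EY=\beta/w$ and

$$\mathbf EY^2\le\frac{\beta^2+\beta}{w^2}\le\frac2\alpha(\mathbf EY)^2 .$$

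By the Paley–Zygmund inequality, $Y\ge\alpha/(2w)$ with probability at least $p=\alpha/8$. The indicators of these events for the $wt$ buckets are negatively associated, so the Chernoff bound applies to them [8]. Except with probability $e^{-pwt/8}$, at least $pwt/2$ of the events occur.

At most $pwt/4$ buckets receive more than $4\mu/p$ elements of $I$. So, by Cauchy–Schwarz, there are at least $pwt/4$ buckets whose contents have $\ell_2$ norm at least $\alpha\sqrt p/(4w\sqrt\mu)$.

Now fix the buckets and expose the signs. The bucket sums are independent. By Paley–Zygmund and the fourth moment, each sum has absolute value at least half the $\ell_2$ norm of its bucket with probability at least $3/16$. Except with probability $e^{-3pwt/512}$, this happens for at least $3pwt/128$ of the buckets found above. Adding their contributions and dividing by $t$ proves the lemma. ∎

**Lemma 5** *For $0<\alpha<1$ there is $0<c_1\le1$ with the following property. Let $w\le n$ and $\mu$ be positive integers, and put $k=\lceil w/\mu\rceil$. There is a random contractive matrix $B$ with at most $3w+O_\alpha(k\log(en/k))$ rows such that, whenever $\|v\|_1=1$ and $v$ has mass at least $\alpha$ on a set of at most $\mu w$ coordinates,*

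$$\Pr\big[\|Bv\|_1\ge c_1/\sqrt\mu\big]\ge1-2e^{-c_1w}.$$

**Proof:** Take $E$ from (7) with $\theta=\alpha/6$. Stack $E$, $H_{k,\lceil w/k\rceil}$ and $H_{w,1}$, and divide by $3$. Since $w\le k\lceil w/k\rceil\le2w$, the number of rows is as claimed.

Split the given set of coordinates into the following three parts. One of them has mass at least $\alpha/3$, and in each case one of the three matrices suffices.

1. The coordinates with $|v_i|>1/k$. There are fewer than $k$, so (7) gives $\|Ev\|_1\ge\alpha/12$.
2. The coordinates with $1/w<|v_i|\le1/k$. There are fewer than $w\le\mu k$, so Lemma 4, with $\alpha/3$, applies to $H_{k,\lceil w/k\rceil}$.
3. The coordinates with $|v_i|\le1/w$. There are at most $\mu w$, so Lemma 4, with $\alpha/3$, applies to $H_{w,1}$. ∎

### 4.2. The embedding

**Theorem 2** *For every $\epsilon>0$ there are $c,C>0$ such that the following holds. If $d\le n$ and $\log(nN)\le cd$, then every set of $N$ points in $\ell_1^n$ has a linear embedding into $\ell_1^d$ with distortion at most*

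$$\max\Big\{C,\ (1+\epsilon)\sqrt{\frac{\pi n}{2d}}\Big\}.$$

**Proof:** Fix $0<\alpha\le1/4$ with $(1-\alpha)^{-5}\le1+\epsilon$. Take $c_1$ from Lemma 5, and put $K=15/(\alpha^3c_1^2)$ and $x=n/d$. By taking $c$ small, we may assume that $d$ is large. We first treat the case $x\ge x_0$, where $x_0\ge K$ is a sufficiently large constant depending on $\alpha$.

*The matrix.* Let $m=\big\lceil n/\lfloor(1-\alpha)d\rfloor\big\rceil$. For large $x$ and $d$ we have $1/\alpha\le m\le x/(1-\alpha)^2\le2x$. Hence, by (1),

$$\frac{a(m)}m\ge(1-\alpha)^2\sqrt{\frac2{\pi x}}. \tag{8}$$

Partition $[n]$ into at most $(1-\alpha)d$ groups of size at most $m$. Let $S$ have one row for each group, with independent random signs on that group and zeros elsewhere.

Let $B$ be the matrix of Lemma 5 with $w=\lfloor\alpha d/6\rfloor$ and $\mu=\lceil2n/(Kw)\rceil$. Since $w\ge\alpha d/7$ and $x\ge K$,

$$\frac{12x}{K\alpha}\le\mu\le\frac{15x}{K\alpha}.$$

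In particular $k\le Kd/x+1$, and so $k\log(en/k)\le(Kd/x)\log(ex^2)+\log(en)$. For $x_0$ large and $c$ small, $B$ therefore has at most $\alpha d$ rows.

Let $T$ be obtained by stacking $(1-\alpha)S$ and $\alpha B$. It is contractive and has at most $d$ rows. We claim that every $v$ with $\|v\|_1=1$ satisfies

$$\|Tv\|_1\ge(1-\alpha)^5\sqrt{\frac2{\pi x}} \tag{9}$$

except with probability $2e^{-c'd}$, where $c'>0$ depends only on $\alpha$. Call a group *heavy* if $v$ has mass more than $K/d$ on it, and *light* otherwise.

*Case 1: the heavy groups have total mass at least $\alpha$.* They contain at most $md/K\le2n/K\le\mu w$ coordinates. By Lemma 5 and the choice of $K$, we have $\|Tv\|_1\ge\alpha c_1/\sqrt\mu\ge1/\sqrt x$ except with probability $2e^{-c_1w}$. This implies (9).

*Case 2: the light groups have total mass $\beta\ge1-\alpha$.* Consider a light group $g$ of mass $\beta_g>0$, and let $Y_g$ be the absolute value of its entry in $Sv$. The expectation $\mathbf EY_g$ is a convex function of the entries of $v$ on the group, padded with zeros to length $m$. It is unchanged by permutations and sign changes of these entries. Replacing the entries by their absolute values and averaging over cyclic shifts shows that

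$$\mathbf EY_g\ge\beta_g\,a(m)/m .$$

Let $Y_g'\le Y_g$ be the multiple of $Y_g$ whose expectation is exactly $\beta_g\,a(m)/m$. Khintchine's inequality gives $\mathbf E(Y_g')^2\le3(\mathbf EY_g')^2$.

The $Y_g'$ are independent and nonnegative. For such variables, the inequality $e^{-y}\le1-y+y^2/2$, valid for $y\ge0$, gives the standard bound

$$\Pr\Big[\sum_gY_g'\le\sum_g\mathbf EY_g'-\lambda\Big]\le\exp\Big(-\frac{\lambda^2}{2\sum_g\mathbf E(Y_g')^2}\Big).$$

Take $\lambda=\alpha\sum_g\mathbf EY_g'$. Since $\sum_g\beta_g^2\le\beta K/d$, the probability is at most $\exp(-\alpha^2\beta d/(6K))$. Outside this event, $\|Sv\|_1\ge(1-\alpha)^2a(m)/m$, and (9) follows from (8).

For small $c$, a union bound over the fewer than $N^2$ normalized differences of points finishes the case $x\ge x_0$. If $x<x_0$, we apply that case with $\lfloor n/x_0\rfloor\le d$ dimensions, after dividing $c$ by $2x_0$. The distortion is then at most $C=(1+\epsilon)\sqrt{\pi x_0}$. ∎

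### 4.3. The optimal distortion

Let $D(n,N,d)$ be the infimum of those $D$ for which every set of at most $N$ points in $\ell_1^n$ embeds in $\ell_1^d$ with distortion $D$. Define $D_{\rm lin}(n,N,d)$ in the same way, allowing only linear embeddings.

**Theorem 3** *Suppose that $n/d\to\infty$, $N\ge2n$ and $\log N=o(d)$. Then*

$$D_{\rm lin}(n,N,d)=(1+o(1))\sqrt{\frac{\pi n}{2d}} .$$

*If in addition $(n/d)\log^3n=o(\log N)$, then the same formula holds for $D(n,N,d)$.*

**Proof:** Theorem 2 gives both upper bounds. For the lower bounds, fix $0<\epsilon<1/2$.

In the linear case, take the vectors of Lemma 1 with $\eta=\epsilon\sqrt{d/n}$. Since $\log n=o(d)$, we have $J=o(n)$. So the set $\{0,e_1,\dots,e_n,r_1,\dots,r_J\}$ eventually has at most $2n$ points. A linear embedding $T$ of this set with distortion $D$ has $\|Te_i\|_1\le1$ and $\|Tr_j\|_1\ge n/D$, so Lemma 2 applies.

In the general case, use Theorem 1 with $\delta=\epsilon\sqrt{d/n}$. Then $\log|X|=O_\epsilon((n/d)\log^3n)$, which is eventually less than $\log N$.

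In both cases $1/D\le(\sqrt{2/\pi}+\epsilon+o(1))\sqrt{d/n}$, and $\epsilon$ was arbitrary. ∎

## 5. Conclusions

In the range covered by Theorem 3, nonlinear maps have no asymptotic advantage over linear ones in the worst case. The main question left open is how few points are needed for this to happen. For a fixed large distortion, can the exponent $\log n\log\log n$ in Corollary 1 be reduced substantially? Our construction carries $\Theta(\log n)$ sign vectors through $\Theta(\log n)$ levels of the tree, and we do not know whether paying for the product is necessary. We also do not know whether Corollary 1 holds for every $d$-dimensional normed target. Lemma 3 allows any target, but the proof of Lemma 2 uses the structure of $L_1$.

## References

[1] A. Andoni, M. Charikar, O. Neiman and H. L. Nguyen. Near linear lower bound for dimension reduction in $\ell_1$. In *Proc. 52nd FOCS*, 2011.

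[2] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Proc. 46th Allerton Conference*, 2008.

[3] J. Bourgain. Remarks on the extension of Lipschitz maps defined on discrete sets and uniform homeomorphisms. In *Geometrical Aspects of Functional Analysis*, Lecture Notes in Mathematics 1267, Springer, 1987.

[4] B. Brinkman and M. Charikar. On the impossibility of dimension reduction in $\ell_1$. *J. ACM*, 52(5):766–788, 2005.

[5] A. Chang, A. Naor and K. Ren. Random zero sets with local growth guarantees. arXiv:2410.21931, 2024.

[6] M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. In *Proc. 29th ICALP*, 2002.

[7] M. Charikar and A. Sahai. Dimension reduction in the $\ell_1$ norm. In *Proc. 43rd FOCS*, 2002.

[8] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures and Algorithms*, 13(2):99–124, 1998.

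[9] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[10] O. Giladi, A. Naor and G. Schechtman. Bourgain's discretization theorem. *Ann. Fac. Sci. Toulouse Math.*, 21(4):817–837, 2012.

[11] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206, 1984.

[12] W. B. Johnson, J. Lindenstrauss and G. Schechtman. Extensions of Lipschitz maps into Banach spaces. *Israel J. Math.*, 54:129–138, 1986.

[13] F. Krahmer and R. Ward. A unified framework for linear dimensionality reduction in L1. arXiv:1405.1332, 2014.

[14] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[15] J. R. Lee, M. Mendel and A. Naor. Metric structures in $L_1$: dimension, snowflakes, and average distortion. *European J. Combin.*, 26(8):1180–1190, 2005.

[16] J. R. Lee and A. Naor. Embedding the diamond graph in $L_p$ and dimension reduction in $L_1$. *Geom. Funct. Anal.*, 14(4):745–747, 2004.

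[17] I. Newman and Y. Rabinovich. On multiplicative $\lambda$-approximations and some geometric applications. *SIAM J. Computing*, 42(3):855–883, 2013.

[18] O. Regev. Entropy-based bounds on dimension reduction in $L_1$. arXiv:1108.1283, 2011.

[19] V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.
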